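\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\dg}{\operatorname{diag}}

\title{A Barycentric Proof of the Jiang--Li Dominance Theorems for\\ Relaxations of Quadratically Constrained Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Li showed that several large matrix inequalities for nonconvex quadratically constrained quadratic programming (QCQP), obtained from Hadamard and Kronecker products, are implied by products of second order cone (SOC) constraints with linear constraints. We prove this from one fact: an affine function is the barycentric interpolant of its values at the vertices of a simplex. The proof needs no block computation, generalized Schur complement or division by a variable, and it applies to every linear matrix inequality valid on the simplex. We also give short proofs of their other comparison theorems. Two examples in one variable give negative answers to two questions they left open.
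\end{abstract}

\section{Introduction}
This paper concerns convex relaxations of the QCQP problem
\begin{eqnarray*}
{\rm (P)}\qquad &\min& q_0(x)=x^TQ_0x+c_0^Tx\\
&{\rm s.t.}& q_i(x)=x^TQ_ix+c_i^Tx+d_i\le0,\quad i=1,\ldots,l,\\
&& g_j(x)=b_j-a_j^Tx\ge0,\quad j=1,\ldots,m,
\end{eqnarray*}
with $x\in\Re^n$ and symmetric matrices $Q_i$. Let $\mathcal C$ collect the indices $i\ge1$ with $Q_i\succeq0$, and let $\mathcal N$ collect the remaining ones.

A standard way to improve the semidefinite programming (SDP) relaxation of (P) is to multiply two constraints and linearize the result. Two linear factors give the reformulation-linearization technique (RLT) of Sherali and Adams \cite{SA}. A linear factor and a convex quadratic constraint in SOC form give the SOC-RLT constraints of Sturm and Zhang \cite{SZ}; see also \cite{BS}. Zheng, Sun and Li \cite{ZSL} used Hadamard products of linear matrix inequalities (LMIs), and Anstreicher \cite{A} used Kronecker products. The resulting constraints are called HSOC and KSOC. Jiang and Li \cite{JL} carried SOC-RLT over to nonconvex constraints, under the name GSRT, and compared all these families. Later work treats products of other cones \cite{BMHKZ} and other relaxations that dominate Kronecker constraints \cite{KS,BA}.

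No theorem of \cite{JL} is labelled as the main one.\footnote{Statement numbers and open questions refer to the arXiv version of September 2017.} We take as the main theorem its most general dominance result, Theorem 5.1 with Corollary 5.2, which contains Theorem 3.2 and Corollary 3.3. Suppose that the feasible set lies in the simplex $\Sigma=\{x\ge0:\ u^Tx\le\alpha\}$, where $u>0$ and $\alpha>0$, and put
\begin{equation}\label{Phi}
\Phi(x)=\begin{pmatrix}\dg(u)\dg(x)&\dg(u)x\\ x^T\dg(u)&\alpha\end{pmatrix}.
\end{equation}
Let $A\succeq0$ be the LMI form of a convex quadratic constraint or of an SOC constraint. The theorem says that \emph{the linearization of $A\otimes\Phi\succeq0$ is implied by the SOC-RLT or GSRT constraints that pair $A$ with $x\ge0$ and $u^Tx\le\alpha$.}

The proof in \cite{JL}, the only one we know of, writes out the blocks of the linearized product and diagonalizes three families of them by a congruence. It then takes a Schur complement with a pseudoinverse, and identifies $n+1$ fractional inequalities with SOC constraints. We use instead the vertices $p_j$ and barycentric coordinates $\lambda_j$ of $\Sigma$. Since $\Phi$ is affine and the linearization map $\Lin$ is linear,
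\[
\Lin(A\otimes\Phi)=\sum_{j=0}^n\Lin(\lambda_jA)\otimes\Phi(p_j).
\]
The hypotheses say that $\Lin(\lambda_jA)\succeq0$, and $\Phi(p_j)\succeq0$ by inspection. The theorem follows.

The principle behind this identity is known in matrix convexity. It is the easy half of the theorem that the smallest and largest matricial extensions of a polytope coincide exactly when it is a simplex; see Fritz, Netzer and Thom \cite[Theorem 4.7]{FNT}, Passer, Shalit and Solel \cite[Theorem 4.1]{PSS}, and the related Farkas lemma of Zalar \cite{Z}. Burer and Anstreicher \cite[Lemma 7]{BA} also verify a Kronecker constraint by writing it as a sum of semidefinite products. For the particular matrix $\Phi$, our decomposition carries the same information as the congruence in \cite{JL}. The saving comes from using it before linearizing, so that the entries of $A$ never enter. None of these results is assumed below.

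Our contributions are as follows.
\begin{itemize}
\item We prove the main theorem by the identity above, for any affine $A$ and with any LMI valid on $\Sigma$ in place of $\Phi$.
\item We prove the other theorems of \cite{JL}. Those that required an argument there reduce to one congruence, one variance identity and the Cauchy--Schwarz inequality.
\item We show that the numerical observations in \cite[Remarks 2.4 and 4.4]{JL} do not hold in general.
\end{itemize}

Section 2 defines the relaxations. Section 3 treats the inequalities of \cite{ZSL}, and Section 4 treats products of two SOC constraints. Section 5 proves the main theorem, using only Lemma \ref{arrow} and formulas (\ref{socrlt}), (\ref{gsrt}), (\ref{bary}) and (\ref{vert}). Section 6 concludes.

\textbf{Notation.} The optimal value of a problem is $v(\cdot)$. The Euclidean and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$, the unit vectors are $e_j$, and $(a;b)$ is the column obtained by stacking $a$ on $b$. The Hadamard product $\circ$ and the Kronecker product $\otimes$ are bilinear, and each maps two positive semidefinite matrices to a positive semidefinite matrix.

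\section{SOC-RLT and GSRT constraints}
In this section we recall the relaxations of \cite{JL} and write their product constraints in one common form.

\subsection{Preliminary}
For a polynomial $f(x,z)$ of degree at most two, where $z$ is a vector of auxiliary variables, $\Lin(f)$ is obtained by replacing $x_ix_j$, $x_iz_j$ and $z_iz_j$ by $X_{ij}$, $S_{ij}$ and $Z_{ij}$. Here $X$ and $Z$ are symmetric. This is the usual linear map of RLT and of moment relaxations \cite{SA,L}. It fixes affine functions, and we apply it entrywise to vectors and matrices. The basic relaxation is
\[
{\rm(SDP)}\qquad\min\{\Lin(q_0):\ \Lin(q_i)\le0\ (i\ge1),\ \ g_j(x)\ge0\ (j\ge1),\ \ X\succeq xx^T\}.
\]
Adding $\Lin(g_ig_j)\ge0$ for $i<j$ gives $({\rm SDP_{RLT}})$.

We need the standard LMI form of an SOC constraint.
\begin{lem}\label{arrow}
For $s,t\in\Re$ and $h\in\Re^p$, $p\ge1$,
\[
W(s,h,t):=\begin{pmatrix}sI&h\\h^T&t\end{pmatrix}\succeq0
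\quad\Longleftrightarrow\quad
\norm{\left(h;\tfrac12(s-t)\right)}\le\tfrac12(s+t).
\]
\end{lem}
\begin{proof}
After an orthogonal change of basis, $h=\norm he_1$. The matrix then splits into $\left(\begin{smallmatrix}s&\norm h\\\norm h&t\end{smallmatrix}\right)$ and $sI_{p-1}$. The second block is positive semidefinite whenever the first is. The smaller eigenvalue of the first is $\frac12(s+t)-\norm{(h;\frac12(s-t))}$.
\end{proof}

For $i\in\mathcal C$ write $Q_i=B_i^TB_i$ and $t_i=-c_i^Tx-d_i$. The constraint $q_i\le0$ has the \emph{type-A} SOC form
\begin{equation}\label{typeA}
\norm{\left(B_ix;\tfrac12(1-t_i)\right)}\le\tfrac12(1+t_i),
\end{equation}
and the LMI form $A_i:=W(1,-B_ix,t_i)\succeq0$. (The matrix displayed in \cite{JL} is $-A_i$.) The SOC-RLT constraint generated by a linear inequality $g\ge0$ is the linearized product of $g$ with (\ref{typeA}). Since $W$ is linear, Lemma \ref{arrow} gives
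\begin{equation}\label{socrlt}
\norm{\left(\Lin(gB_ix);\tfrac12\Lin(g-gt_i)\right)}\le\tfrac12\Lin(g+gt_i)
\quad\Longleftrightarrow\quad \Lin(gA_i)\succeq0.
\end{equation}
Adding these constraints to $({\rm SDP_{RLT}})$, for $i\in\mathcal C$ and $g=g_1,\ldots,g_m$, gives $({\rm SDP_{SOC\text{-}RLT}})$.

Likewise, any SOC constraint $\norm h\le\ell$ with $h,\ell$ affine in $(x,z)$ has the LMI form $W(\ell,h,\ell)\succeq0$, and
\begin{equation}\label{gsrt}
\norm{\Lin(gh)}\le\Lin(g\ell)\quad\Longleftrightarrow\quad\Lin\bigl(gW(\ell,h,\ell)\bigr)\succeq0.
\end{equation}

\subsection{GSRT constraints}
For $i\in\mathcal N$, split $Q_i=L_i^TL_i-M_i^TM_i$ into its positive and negative spectral parts. Jiang and Li write $q_i=\norm{P_i}^2-\norm{R_i}^2$, with $P_i,R_i$ affine, in two ways. Type A is
\[
P_i=\left(L_ix;\tfrac12(c_i^Tx+d_i+1)\right),\qquad R_i=\left(M_ix;\tfrac12(c_i^Tx+d_i-1)\right).
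\]
Type B requires $c_i\in{\rm Range}(Q_i)$. For any such constraint, convex or not, put $\xi_i=\frac12Q_i^\dagger c_i$ and $\delta_i=\xi_i^TQ_i\xi_i-d_i$, where $\dagger$ denotes the pseudoinverse. Then $2Q_i\xi_i=c_i$ and $q_i=(x+\xi_i)^TQ_i(x+\xi_i)-\delta_i$. Type B is
\[
P_i=\left(L_i(x+\xi_i);\sqrt{\max\{-\delta_i,0\}}\right),\qquad
R_i=\left(M_i(x+\xi_i);\sqrt{\max\{\delta_i,0\}}\right).
\]
For either type, a new variable $z_i$ stands for $\norm{R_i}$, and the GSRT constraints are
\begin{equation}\label{GSRT}
\norm{\Lin(gP_i)}\le\Lin(gz_i),\qquad\norm{\Lin(gR_i)}\le\Lin(gz_i),\qquad Z_{ii}=\Lin(\norm{R_i}^2),
\end{equation}
for $g\in\{1,g_1,\ldots,g_m\}$. The inequalities here have the form (\ref{gsrt}). The relaxations $({\rm SDP_{GSRT\text{-}A}})$ and $({\rm SDP_{GSRT\text{-}B}})$ consist of $({\rm SDP_{SOC\text{-}RLT}})$, the constraints (\ref{GSRT}) for $i\in\mathcal N$, and
\begin{equation}\label{psd}
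\begin{pmatrix}X&S\\S^T&Z\end{pmatrix}-(x;z)(x;z)^T\succeq0.
\end{equation}
Condition (\ref{psd}) says that $\Lin(f^2)\ge f(x,z)^2$ for every affine $f$.

\begin{thm}[{\cite[Theorems 2.1--2.3]{JL}}]\label{chain}
For either type,
\[
v({\rm P})\ge v({\rm SDP_{GSRT}})\ge v({\rm SDP_{SOC\text{-}RLT}})\ge v({\rm SDP_{RLT}})\ge v({\rm SDP}).
\]
\end{thm}
\begin{proof}
For $x$ feasible in (P), take $z_i=\norm{R_i(x)}\ge\norm{P_i(x)}$ and make the matrix in (\ref{psd}) zero. Then $\Lin$ is evaluation at $(x,z)$, so all constraints hold and the objective equals $q_0(x)$. Each later inequality comes from dropping constraints.
\end{proof}

The same reasoning applies when further valid products are added, which gives \cite[Theorems 3.5 and 4.1]{JL}. These statements were already immediate in \cite{JL}, and we claim no simplification of them. That GSRT can improve the bound strictly was shown there numerically. The next example can be checked by hand.

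\medskip\noindent\textbf{Example 1.} Consider $\min\{x:\ -x^2+\frac32x+1\le0,\ x\ge0\}$, whose value is $2$. The point $(x,X)=(0,1)$ shows that $v({\rm SDP_{SOC\text{-}RLT}})=0$.

For type A we have $P=1+\frac34x$ and $R=(x;\frac34x)$. Thus (\ref{GSRT}) gives $S\ge\frac54X$ and $Z=\frac{25}{16}X$, whence
\[
\left(z-\tfrac54x\right)^2\le Z-\tfrac52S+\tfrac{25}{16}X\le0.
\]
So $1+\frac34x\le z=\frac54x$, that is, $x\ge2$.

For type B we have $P=\frac54$ and $R=x-\frac34$, and (\ref{GSRT}) reads
\[
z\ge\max\{\tfrac54,|x-\tfrac34|\},\qquad S\ge\max\{\tfrac54x,|X-\tfrac34x|\},\qquad Z=X-\tfrac32x+\tfrac9{16}.
\]
The point $(x,z,X,S,Z)=(1,\frac54,3,\frac94,\frac{33}{16})$ is feasible, the matrix in (\ref{psd}) being $\left(\begin{smallmatrix}2&1\\1&1/2\end{smallmatrix}\right)$. At any feasible point, $w=z-R$ satisfies $\Lin(wx)\ge0$ and
\[
0=\Lin(z^2-R^2)=\Lin(w^2)+2\Lin(wx)-\tfrac32w\ge w^2-\tfrac32w.
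\]
Hence $w\le\frac32$ and $x=z+\frac34-w\ge\frac12$. Altogether,
\[
v({\rm SDP_{SOC\text{-}RLT}})=0<\tfrac12\le v({\rm SDP_{GSRT\text{-}B}})\le1<2=v({\rm SDP_{GSRT\text{-}A}}).
\]
Both types improve the bound. Moreover, type B does not always dominate type A, which answers the question in \cite[Remark 2.4]{JL}.
\medskip

For convex constraints the two types agree. If $i\in\mathcal C$, $c_i\in{\rm Range}(Q_i)$ and $\delta_i\ge0$, the \emph{type-B} SOC form of $q_i\le0$ is
\begin{equation}\label{typeB}
\norm{h_i}\le\sqrt{\delta_i},\qquad h_i:=B_i(x+\xi_i).
\end{equation}

\begin{thm}[{\cite[Theorem 2.5]{JL}}]
Under the linear constraint $g(x)\ge0$, the SOC-RLT constraint (\ref{socrlt}) is equivalent to $\norm{\Lin(gh_i)}\le\sqrt{\delta_i}\,g(x)$.
\end{thm}
\begin{proof}
The constant invertible matrix $T=\left(\begin{smallmatrix}I&-B_i\xi_i\\0&1\end{smallmatrix}\right)$ satisfies $T^TA_iT=W(1,-h_i,\delta_i)$. Therefore $T^T\Lin(gA_i)T=W(g,-\Lin(gh_i),\delta_ig)$. By Lemma \ref{arrow}, this is positive semidefinite exactly when $\norm{\Lin(gh_i)}^2\le\delta_ig(x)^2$.
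\end{proof}

\section{The decomposition-approximation inequalities}
In this section and in Section 5, fix $u>0$ and $\alpha>0$, as in \cite{JL,ZSL}. The vertices and barycentric coordinates of $\Sigma$ are
\[
p_0=0,\quad\lambda_0=\frac{\alpha-u^Tx}{\alpha},\qquad
p_j=\frac{\alpha}{u_j}e_j,\quad\lambda_j=\frac{u_jx_j}{\alpha}\quad(j=1,\ldots,n).
\]
Up to positive constant factors, the inequalities $\lambda_j\ge0$ are $u^Tx\le\alpha$ and $x\ge0$, so they generate the same product constraints. We have $\sum_j\lambda_j=1$ and $\sum_j\lambda_jp_j=x$ identically. Hence every affine map $\Psi$ satisfies the polynomial identity
\begin{equation}\label{bary}
\Psi(x)=\sum_{j=0}^n\lambda_j(x)\Psi(p_j).
\end{equation}
For the matrix (\ref{Phi}), substitution gives
\begin{equation}\label{vert}
\Phi(p_j)=\alpha v_jv_j^T\succeq0,\qquad\text{where }v_0=e_{n+1}\text{ and }v_j=e_j+e_{n+1}\ (j\ge1).
\end{equation}

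Zheng, Sun and Li \cite{ZSL} proposed the inequality $X\preceq\alpha\dg(u)^{-1}\dg(x)$ and the HSOC inequality $\Lin(A_i\circ\Phi)\succeq0$. We take them in turn.

\begin{thm}[{\cite[Theorem 3.1]{JL}}]
The RLT constraints $\Lin(\lambda_i\lambda_j)\ge0$, $0\le i<j\le n$, imply $X\preceq\alpha\dg(u)^{-1}\dg(x)$.
\end{thm}
\begin{proof}
Apply $\Lin$ to the variance identity
\[
\alpha\dg(u)^{-1}\dg(x)-xx^T=\sum_j\lambda_jp_jp_j^T-\sum_{i,j}\lambda_i\lambda_jp_ip_j^T
=\sum_{i<j}\lambda_i\lambda_j(p_i-p_j)(p_i-p_j)^T.\qedhere
\]
\end{proof}

\begin{rem}
These RLT constraints include $X_{ij}\ge0$ for $i\ne j$. The statement in \cite{JL} displays only $Xu\le\alpha x$, but its proof uses $X_{ij}\ge0$ as well. This is necessary, as $u=(1;1)$, $x=0$, $X=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ shows.
\end{rem}

\begin{thm}[{\cite[Theorem 3.2 and Corollary 3.3]{JL}}]
Let $A$ be $A_i$ or $W(\ell,h,\ell)$, of order $n+1$. The corresponding constraints (\ref{socrlt}) or (\ref{gsrt}) generated by $x\ge0$ and $u^Tx\le\alpha$ imply $\Lin(A\circ\Phi)\succeq0$.
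\end{thm}
\begin{proof}
These constraints say that $\Lin(\lambda_jA)\succeq0$ for all $j$. By (\ref{bary}) and (\ref{vert}), $\Lin(A\circ\Phi)=\sum_j\Lin(\lambda_jA)\circ\Phi(p_j)\succeq0$.
\end{proof}

\section{Products of two SOC constraints}
Two constraints $\norm h\le\ell$ and $\|\tilde h\|\le\tilde\ell$ generate the SOC-SOC-RLT (SST) constraint $\|\Lin(h\tilde h^T)\|_F\le\Lin(\ell\tilde\ell)$ of \cite{JL}. It is redundant when both factors have the form (\ref{typeB}). The proof in \cite{JL} uses a matrix square root and a trace inequality, but it is enough to argue entry by entry.

\begin{thm}[{\cite[Theorem 4.3]{JL}}]\label{sst}
Let $i,j\in\mathcal C$ have type-B forms (\ref{typeB}). If $X\succeq xx^T$, $\Lin(q_i)\le0$ and $\Lin(q_j)\le0$, then $\|\Lin(h_ih_j^T)\|_F\le\sqrt{\delta_i\delta_j}$.
\end{thm}
\begin{proof}
The bilinear form $(f,f')\mapsto\Lin(ff')$ on affine functions of $x$ is positive semidefinite. The Cauchy--Schwarz inequality and $\norm{h_i}^2=q_i+\delta_i$ give
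\[
\sum_{a,b}\Lin(h_{ia}h_{jb})^2\le\sum_{a,b}\Lin(h_{ia}^2)\,\Lin(h_{jb}^2)=\Lin(\norm{h_i}^2)\,\Lin(\norm{h_j}^2)\le\delta_i\delta_j.\qedhere
\]
\end{proof}

Whether this remains true when one or both factors have the form (\ref{typeA}) is the question in \cite[Remark 4.4]{JL}. The answer is no in both cases.

\medskip\noindent\textbf{Example 2.} Consider $\min\{-x^2+\frac12x:\ x^2-x-1\le0,\ x^2-1\le0\}$. In (SDP) we have $x^2\le X\le\min\{1,1+x\}$, so the objective is at least $-1+\frac12|x|$. The unique minimizer is therefore $(x,X)=(0,1)$. The type-A form of the first constraint is $\norm{(x;-\frac12x)}\le1+\frac12x$, and both forms of the second are $|x|\le1$. Their SST constraint is
\[
\tfrac{\sqrt5}{2}|X|\le1+\tfrac12x,
\]
which cuts off $(0,1)$. Since the feasible set of (SDP) is compact, the bound increases strictly.

\section{Kronecker products of LMIs}
We now prove the main theorem, first for arbitrary factors and then in the form given in \cite{JL}.

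\begin{thm}\label{main}
Let $A(x,z)$ and $\Psi(x)$ be symmetric matrices of any orders with affine entries, and let $\Psi(p_j)\succeq0$ for $j=0,\ldots,n$. If $\Lin(\lambda_jA)\succeq0$ for every $j$ with $\Psi(p_j)\neq0$, then $\Lin(A\otimes\Psi)\succeq0$.
\end{thm}
\begin{proof}
By (\ref{bary}), $A\otimes\Psi=\sum_j(\lambda_jA)\otimes\Psi(p_j)$. The matrices $\Psi(p_j)$ are constant, so
\begin{equation}\label{key}
\Lin(A\otimes\Psi)=\sum_{j=0}^n\Lin(\lambda_jA)\otimes\Psi(p_j).
\end{equation}
Every term on the right is positive semidefinite.
\end{proof}

\begin{cor}[{\cite[Theorem 5.1 and Corollary 5.2]{JL}}]\label{JLmain}
\leavevmode
\begin{enumerate}
\item[(i)] For $i\in\mathcal C$, the SOC-RLT constraints generated by $q_i\le0$ with $x\ge0$ and $u^Tx\le\alpha$ imply the KSOC inequality
\[
\Lin\left(\begin{pmatrix}-I&B_ix\\x^TB_i^T&c_i^Tx+d_i\end{pmatrix}\otimes\Phi\right)\preceq0.
\]
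\item[(ii)] For $h,\ell$ affine in $(x,z)$, the GSRT constraints (\ref{gsrt}) generated by $\norm h\le\ell$ with $x\ge0$ and $u^Tx\le\alpha$ imply the KSOC inequality
\[
\Lin\left(\begin{pmatrix}\ell I&h\\h^T&\ell\end{pmatrix}\otimes\Phi\right)\succeq0.
\]
\end{enumerate}
\end{cor}
\begin{proof}
Take $A=A_i$ in (i) and $A=W(\ell,h,\ell)$ in (ii). By (\ref{socrlt}) and (\ref{gsrt}), the hypotheses are $\Lin(\lambda_jA)\succeq0$ for $j=0,\ldots,n$. By (\ref{vert}), Theorem \ref{main} applies with $\Psi=\Phi$.
\end{proof}

The proof does not use (\ref{psd}). Points with $x_j=0$ or $u^Tx=\alpha$, where the denominators in \cite{JL} vanish, need no separate treatment.

\begin{rem}
Both implications in Corollary \ref{JLmain} are equivalences. Let $w_0,\ldots,w_n$ be the basis dual to $v_0,\ldots,v_n$. By (\ref{vert}) and (\ref{key}), the quadratic form of $\Lin(A\otimes\Phi)$ at $y\otimes w_j$ equals $\alpha\,y^T\Lin(\lambda_jA)y$.
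\end{rem}

\begin{rem}
Section 5 of \cite{JL} ends with a variant in which the corner entry $\alpha$ of $\Phi$ is replaced by $u^Tx$. That matrix vanishes at $p_0$ and agrees with $\Phi$ at $p_1,\ldots,p_n$. By Theorem \ref{main}, its KSOC inequality follows from the products with $x\ge0$ alone, as asserted there.
\end{rem}

\section{Concluding remark}
The Hadamard and Kronecker dominance theorems of Jiang and Li depend on only two properties of $\Phi$: it is affine, and it is positive semidefinite at the vertices of $\Sigma$. Consequently, once a constraint has been multiplied by the $n+1$ facet inequalities of $\Sigma$, its Kronecker product with any LMI valid on all of $\Sigma$ is redundant. A second factor can be useful only if it excludes some vertex of the simplex.

\begin{thebibliography}{99}
\bibitem{A} K.~M. Anstreicher. Kronecker product constraints with an application to the two-trust-region subproblem. \emph{SIAM J. Optim.} 27 (2017), 368--378.
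\bibitem{BMHKZ} D. Bertsimas, D. de Moor, D. den Hertog, T. Koukouvinos and J. Zhen. Cone product reformulation for global optimization. \emph{INFORMS J. Comput.}, doi:10.1287/ijoc.2023.0345.
\bibitem{BA} S. Burer and K.~M. Anstreicher. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.
\bibitem{BS} S. Burer and A. Saxena. The MILP road to MIQCP. In \emph{Mixed Integer Nonlinear Programming}, Springer, 2012, 373--405.
\bibitem{FNT} T. Fritz, T. Netzer and A. Thom. Spectrahedral containment and operator systems with finite-dimensional realization. \emph{SIAM J. Appl. Algebra Geom.} 1 (2017), 556--574. arXiv:1609.07908.
\bibitem{JL} R. Jiang and D. Li. Second order cone constrained convex relaxations for nonconvex quadratically constrained quadratic programming. arXiv:1608.02096. Journal version: \emph{J. Global Optim.} (2019), doi:10.1007/s10898-019-00793-y.
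\bibitem{KS} F. K{\i}l{\i}n\c{c}-Karzan and S. Sun. On the strength of Burer's lifted convex relaxation to quadratic programming with ball constraints. arXiv:2407.14992, 2024.
\bibitem{L} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11 (2001), 796--817.
\bibitem{PSS} B. Passer, O. Shalit and B. Solel. Minimal and maximal matrix convex sets. arXiv:1706.05654, 2017.
\bibitem{SA} H.~D. Sherali and W.~P. Adams. \emph{A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems}. Kluwer, 1999.
\bibitem{SZ} J.~F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. \emph{Math. Oper. Res.} 28 (2003), 246--267.
\bibitem{Z} A. Zalar. A note on a matrix version of the Farkas lemma. arXiv:1012.5420, 2010.
\bibitem{ZSL} X.~J. Zheng, X.~L. Sun and D. Li. Convex relaxations for nonconvex quadratically constrained quadratic programming: matrix cone decomposition and polyhedral approximation. \emph{Math. Program.} 129 (2011), 301--329.
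\end{thebibliography}
\end{document}
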